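# How Large Must a Learned Moving Horizon Estimator Be? A Root-Logarithmic Law for Fixed-Depth ReLU Networks under Polytopic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual estimator learning replaces constrained moving horizon estimation with two neural networks. A backup solver is called when the learned trajectory is infeasible or the duality gap exceeds a tolerance. We ask how large the networks must be for this to happen with probability at most $\epsilon$ on a horizon of length $M$. Fix the tolerance and an observable time-invariant system whose Gaussian noise is truncated to compact polytopes. For all large $M$, a primal ReLU network with three hidden layers and a dual one with four need at most $M\exp(O(\sqrt{\ln(M/\epsilon)}))$ neurons, if weights are unrestricted. Conversely, for one stable three-state system with noise in cubes, every fixed depth requires $\exp(\Omega(\min\{M,\sqrt{\ln(1/\epsilon)}\}))$ neurons. This lower bound also applies to networks that only approximate the current optimal estimate within $1/8$. Together, our results determine the worst-case order of the logarithm of the network size. For curved noise sets, a power of $1/\epsilon$ can be necessary.

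## I. Introduction

Bounds on the disturbances are valuable information in state estimation. Moving horizon estimation (MHE) exploits them by solving a constrained optimization problem at every sampling instant [1]. To save online computation, the solution can be approximated offline by a neural network [2].

Building on a framework for model predictive control (MPC) [3], Cao et al. [4] equipped such an approximation with a certificate. A primal network proposes a trajectory, a dual network bounds its suboptimality, and a backup estimator takes over if the check fails. They show that about $\epsilon^{-1}\ln(1/\beta)$ samples validate a violation probability $\epsilon$ with confidence $1-\beta$. Their algorithm retrains until validation succeeds, but their analysis leaves open which values of $\epsilon$ an architecture can attain.

The closest size bounds come from MPC. Exact representations [5] depend on the number of regions of the explicit solution, which can be exponential in the horizon. The recent bounds of Li and You [6] avoid this number but are exponential in the input dimension. In MHE, that dimension is proportional to the horizon. Neither result relates size to violation probability, and we know of no earlier lower bound that does so for MHE.

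This paper makes three contributions.

1. We give a stable three-state system for which networks with $L$ hidden layers need $\exp(\Omega(L^{-1}\min\{M,\sqrt{\ln(1/\epsilon)}\}))$ neurons, whatever the gap tolerance. Probability refers to the system's own truncated Gaussian noise.
2. For every observable time-invariant system with compact polytopic noise sets and a fixed tolerance, we construct constant-depth primal and dual networks for all long horizons. Their size is nearly linear in $M$ and smaller than every power of $1/\epsilon$. At fixed depth, our lower and upper bounds agree up to a constant factor in the exponent.
3. We show that this upper bound can fail for the general convex noise sets allowed in [4].

Several ingredients are borrowed. Counting pieces against a sawtooth is due to Telgarsky [7]. The link between the sawtooth and the parabola is Yarotsky's [8], and folding by linear inequalities appears in [9], [10]. Our selection network adapts the maximum network of Safran, Reichman and Valiant [11]. Cutting a chain at its cheapest periodic positions is the crossing-sequence argument for one-tape machines [12].

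Section II states the problem. Sections III and IV give the lower and upper bounds, Section V treats curved noise sets, and Section VI concludes. The two main proofs are in the Appendix.

**Notation:** $\|x\|$ is the Euclidean norm, $\|x\|_P^2=x^{\mathrm T}Px$, and $[x]_+=\max\{x,0\}$ componentwise. $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$. Implicit constants may depend on the system, the cost, the prior bound $D_0$ and the tolerance $\Delta$, but not on $M$ or $\epsilon$.

## II. Problem Formulation

We number the times of one estimation window from zero and consider

$$x_{i+1}=Ax_i+\xi_i,\qquad y_i=Cx_i+\zeta_i,\qquad i\in\mathbb I_{[0,M-1]},$$

with $x_i\in\mathbb R^n$. The noises are mutually independent. They have laws $\mathcal N(0,Q)$ and $\mathcal N(0,R)$, with $Q,R\succ0$, truncated to compact convex sets $\Xi_\xi$ and $\Xi_\zeta$ with nonempty interiors. Write

$$w_i=(\xi_i,\zeta_i),\qquad \mathcal W=\Xi_\xi\times\Xi_\zeta,\qquad S=\operatorname{diag}(Q,R).$$

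The prior estimate $\bar x$ satisfies $\|\bar x-x_0\|\le D_0$, and $(x_0,\bar x)$ is independent of the noise in the window.

A trajectory $z=(z_0,\dots,z_M)$ has residuals $w_i(z)=(z_{i+1}-Az_i,\ y_i-Cz_i)$. It is *feasible* if they all lie in $\mathcal W$.

**Problem 1** (Constrained MHE [4]). For fixed $\gamma\in(0,1)$ and $P\succ0$, find the feasible trajectory $z^*$ minimizing

$$V(z)=\gamma^M\|z_0-\bar x\|_{P^{-1}}^2+\sum_{i=0}^{M-1}\gamma^{M-1-i}\|w_i(z)\|_{S^{-1}}^2 .$$

Given multipliers $\mu_0,\dots,\mu_{M-1}$, define

$$\lambda_{M-1}=0,\qquad \lambda_{i-1}=A^{\mathrm T}\lambda_i+C^{\mathrm T}\mu_i,\qquad \nu_i=(\lambda_i,\mu_i).\tag{1}$$

The dual function of [4] is then

$$G(\mu)=-\frac{\|\lambda_{-1}\|_P^2}{4\gamma^M}-\lambda_{-1}^{\mathrm T}\bar x+\sum_{i=0}^{M-1}\Big(\mu_i^{\mathrm T}y_i+\min_{w\in\mathcal W}\big\{\gamma^{M-1-i}\|w\|_{S^{-1}}^2-\nu_i^{\mathrm T}w\big\}\Big).$$

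A *network* is a layered feedforward ReLU network with input $(y_{0:M-1},\bar x)$, arbitrary real weights and an affine output layer. It has $L\ge1$ hidden layers and $N\ge1$ hidden neurons in total. The primal network outputs $z$, which is linearly equivalent to the initial state and process noise sequence used in [4]. The dual network outputs $\mu$.

**Problem 2** (Network Size). Given $\Delta>0$, find the smallest networks such that

$$\operatorname{Prob}\{z\text{ is feasible and }V(z)-G(\mu)\le\Delta\}\ge1-\epsilon.\tag{2}$$

The event in (2) is the online check of [4]. Thus $\epsilon$ bounds the probability of calling the backup.

## III. Lower Bound on the Network Size

Fix any $\gamma$, $P$ and $D_0$, put $q=500/(1-\gamma)$, and consider

$$A=\begin{bmatrix}2&2&-2\\2&2&0\\8&8&-4\end{bmatrix},\quad C=\begin{bmatrix}1&-1&-1\\-1&1&-1\\1&1&0\end{bmatrix},\quad \begin{aligned}&\Xi_\xi=\Xi_\zeta=[-1,1]^3,\\&Q=qI,\quad R=\operatorname{diag}(q,q,1).\end{aligned}\tag{3}$$

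Here $A^3=0$ and $C$ is invertible. The system therefore forgets its state in three steps and is fully measured.

**Theorem 1** (Necessary Size). *For system (3) there are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $0<\epsilon\le1/2$. Suppose that a network does one of the following with probability at least $1-\epsilon$:*

*(a) it outputs a feasible trajectory;*

*(b) it outputs a vector within distance $1/8$ of $z_M^*$.*

*Then*

$$\ln(2N+1)\ge\frac cL\min\Big\{M,\sqrt{\ln(1/\epsilon)}\Big\}.\tag{4}$$

*In case (a), also $N\ge cM/\ln M$.*

The proof is in Appendix A. It exhibits $k$ steps of noise near the boundary of $\mathcal W$ that force the estimate to oscillate $\Omega(2^k)$ times. Such noise has probability at least $e^{-O(k^2)}$.

Letting $\epsilon\to0$ shows that removing the backup requires size exponential in $M$ at fixed depth. Part (b) shows that dropping exact feasibility does not avoid the bound.

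## IV. Upper Bound on the Network Size

### A. Two Building Blocks

**Lemma 1** (Selection, after [11]). *Let scores $s_1,\dots,s_T$ and vectors $v_1,\dots,v_T\in\mathbb R^d$ be affine functions of one layer. There are two further hidden layers, with $O(T^2+dT)$ neurons and a parameter $K$, with the following property. At each input, for all sufficiently large $K$, their affine output is $v_a$, where $a$ is the first index of minimal score.*

*Proof.* Put

$$e_a=K\sum_{b}\big[s_a-s_b+(a-b)K^{-1/2}\big]_+ .$$

As $K\to\infty$, this is eventually zero for the first minimizer and tends to infinity for every other index. Carry $v_a=[v_a]_+-[-v_a]_+$ through the first layer, and output $\sum_a([v_a-e_a\mathbf 1]_+-[-v_a-e_a\mathbf 1]_+)$. ∎

**Lemma 2** (Small Linear Systems). *Let $E$ be a fixed matrix with $d$ rows.*

1. *Solvability of $Eu\le f$ is equivalent to at most $2^d$ linear inequalities in $f$.*
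2. *There are at most $2^d$ linear maps of $f$, one of which gives a solution whenever a solution exists.*
3. *For fixed solvable $f$, there are at most $2^d$ solutions among which every linear objective that is bounded above attains its maximum.*

*Proof.* By Farkas' lemma, solvability means that $p^{\mathrm T}f\ge0$ on the extreme rays of $\{p\ge0:E^{\mathrm T}p=0\}$. These rays are determined by their supports, which proves part 1.

Every minimal face of a nonempty polyhedron has the form $\{u:E_Ju=f_J\}$ for a row subset $J$ [13, Ch. 8], and so contains $E_J^\dagger f_J$. This proves part 2. The optimal face of a bounded objective contains a minimal face, which proves part 3. ∎

### B. Size of Certified Estimators

**Assumption 1.** The pair $(A,C)$ is observable, and $\Xi_\xi$ and $\Xi_\zeta$ are polytopes.

**Theorem 2** (Sufficient Size). *Let Assumption 1 hold and fix $\Delta>0$. There are $c'$ and $M_0$ with the following property. For every $M\ge M_0$, every $0<\epsilon\le1/2$ and every admissible law of $(x_0,\bar x)$, condition (2) is met by a primal network with three hidden layers and a dual network with four, each with at most*

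$$M\exp\Big(c'\min\Big\{M,\sqrt{\ln(M/\epsilon)}\Big\}\Big)$$

*neurons.*

The proof is in Appendix B. With $\ell\approx\ln(M/\epsilon)$, the problem reduces to short subwindows in which suitably rounded states take $O(\ell)$ bits in total. We enumerate only the states at a well-chosen progression of spacing $\sqrt\ell$. This takes $O(\sqrt\ell)$ bits, and the gaps are solved exactly at cost $e^{O(\sqrt\ell)}$.

**Corollary 1** (Order of the Optimal Size). *Fix $\Delta>0$ and $L\ge4$. For system (3), let $N^*$ be the least total size of two networks with at most $L$ hidden layers that satisfy (2). For all large $M$ and all $0<\epsilon\le1/2$,*

$$\ln N^*=\Theta\Big(\ln M+\min\Big\{M,\sqrt{\ln(1/\epsilon)}\Big\}\Big),$$

*with constants that may depend on $L$. No system satisfying Assumption 1 has a larger order.*

*Proof.* Combine both bounds in Theorem 1(a) with Theorem 2, using $\sqrt{\ln(M/\epsilon)}\le\sqrt{\ln M}+\sqrt{\ln(1/\epsilon)}$. ∎

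**Remark 1.** Theorem 2 also covers task (b). For feasible $z$, optimality of $z^*$ gives

$$V(z)-V(z^*)\ge\sum_i\gamma^{M-1-i}\|w_i(z)-w_i(z^*)\|_{S^{-1}}^2 .$$

By observability, the last $n$ residual differences determine $z_M-z_M^*$ linearly. Hence, for a sufficiently small fixed $\Delta$, passing the check implies $\|z_M-z_M^*\|\le1/8$.

## V. Curved Noise Sets

The analysis in [4] assumes only that the noise sets are convex. The next example shows that Theorem 2 needs more.

**Proposition 1.** *Let $A=0$, $C=I_{2\times2}$, $M\ge2$, and*

$$\Xi_\xi=\operatorname{conv}\{(v,v^2):0\le v\le1\},\qquad \Xi_\zeta=\operatorname{conv}\{(v^2,\tfrac43v^3):0\le v\le1\}.$$

*A network whose output is feasible with probability at least $1-\epsilon$ satisfies $(3N+1)^{24L}=\Omega(1/\epsilon)$.*

*Proof.* Condition on everything except $\xi_0$ and $\zeta_1$, which affect only the input $y_1=\xi_0+\zeta_1$. For $u\in[0,1]$ and $w'\in\mathcal W$, set

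$$(\xi_0,\zeta_1)=(1-\theta)(u,u^2,u^2,\tfrac43u^3)+\theta w'.$$

The functional $f_u(a,b)=b-2ua$ is minimized on both sets at $v=u$. On $\Xi_\xi$ it exceeds its minimum by at least $(a-u)^2$. The value $f_u(y_1)$ is within $O(\theta)$ of the sum of the two minima. Feasibility of $z_1=(a,b)$ therefore forces $|a-u|=O(\sqrt\theta)$.

Fix $w'$. The input is cubic in $u$, so each neuron adds at most three breakpoints to each existing interval. On each of at most $(3N+1)^L$ intervals, $a$ is then a linear combination of $1$, $u+u^2$ and $u^2+\frac43u^3$. This span does not contain $u$. Hence $a-u$ agrees there with a cubic whose supremum norm on $[0,1]$ is at least a positive constant.

If this cubic is $O(\sqrt\theta)$ on a set of measure $s$, interpolation at four points of the set spaced at least $s/4$ apart gives $s=O(\theta^{1/6})$. Choose $\theta$ to be a small constant times $(3N+1)^{-6L}$. Then, for every $w'$, the network fails for half of all $u$.

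For each $u$, the map $w'\mapsto(\xi_0,\zeta_1)$ scales volume by $\theta^4$, and the noise density is bounded below on $\mathcal W$. Averaging over $u$ gives $\epsilon=\Omega(\theta^4)$. ∎

## VI. Conclusions

For observable time-invariant systems with compact polytopic noise sets, we determined the worst-case order of the logarithm of the network size at fixed tolerance and any fixed depth of at least four. The violation probability enters through $\sqrt{\ln(1/\epsilon)}$ until this quantity reaches the horizon. Network size therefore grows much more slowly in $1/\epsilon$ than the validation sample size of [4].

The results are asymptotic, and their constants are too large to guide the choice of a practical architecture. Theorem 2 asserts the existence of networks with possibly large weights, and does not show that training finds them. We have not determined the optimal dependence on $L$ and $\Delta$. The upper bound also does not cover unbounded noise sets, such as those in the numerical example of [4].

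## Appendix

### A. Proof of Theorem 1

**Step 1: A family of noise sequences.** Take $k+1$ consecutive times, with $k\ge6$, and renumber them $0,\dots,k$. For $u\in[0,1/16]$, let $u_0=u$ and $u_{i+1}=|2u_i-1|$. Define

$$\chi_i=\big((1-u_i)^2,\ u_i^2,\ u_{i+1}\big),\qquad s_i=(1-u_i)^2+u_i^2=\tfrac12(1+u_{i+1}^2).$$

With $x^\circ=(-11,20,15)$, direct calculation gives

$$x^\circ-Ax^\circ=(1,2,3),\qquad A\chi_i=\big((1-u_{i+1})^2,\ 1+u_{i+1}^2,\ 3+u_{i+2}^2\big).$$

Define the nominal noise $w_i^u=(\xi_i^u,\zeta_i^u)$ by

$$\xi_i^u=(1,1,u_{i+2}-u_{i+2}^2),\qquad \zeta_i^u=\begin{cases}0,&i\le2,\\(-1,-1,-1),&i=3,\\(-1,-1,\tfrac32)-C\chi_i,&i\ge4.\end{cases}$$

It lies in $\mathcal W$ because $C\chi_i\in[-2,0]^2\times[\frac12,1]$.

The sequence $x^\circ+\chi_i$ solves the state equation with this noise. Since $A^3=0$, the state equals $x^\circ+\chi_i$ for $i\ge3$, whatever happened before time $0$. In particular, the nominal measurements do not depend on $u$ for $i\ge4$.

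Now put

$$\theta=4^{-k}(1-\gamma)10^{-6},\qquad \eta=250\theta,\qquad \kappa=4^k\eta=(1-\gamma)/4000,$$

and consider the noise

$$w_i=(1-\theta)w_i^u+\theta w_i',\qquad w'\in\mathcal W^{k+1}.\tag{5}$$

We have $\|A\|_\infty=\|A^2\|_\infty=20$ and $\|C\|_\infty=3$. Each measurement component therefore differs from its nominal value by at most $(3\cdot41+1)2\theta\le\eta$.

The values $u_2,u_3,u_4$ are affine in $u$ on $[0,1/16]$. Hence, for fixed $w'$ and fixed past, *all measurements up to time $k$ are polynomials of degree at most two in $u$*.

**Step 2: Feasibility forces an oscillation.** Let $z$ be feasible under (5). Write $z_i-x^\circ=(a_i,b_i,d_i)$ and $\sigma_i=a_i+b_i$. The process constraints give

$$a_{i+1}\le2\sigma_i-2d_i,\qquad b_{i+1}\le2\sigma_i-1.$$

At time $3$, the measurement constraints give $C(z_3-x^\circ)\le C\chi_3+\eta\mathbf 1$. Thus $d_3\ge u_4-\eta$ and $\sigma_3\le s_3+\eta$, so

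$$a_4\le(1-u_4)^2+4\eta,\qquad b_4\le u_4^2+2\eta.$$

For $4\le i\le k$, they give $d_i\ge|a_i-b_i|-\eta$ and $\sigma_i\ge\frac12-\eta$. Consequently,

$$a_{i+1}\le4\min\{a_i,b_i\}+2\eta,\qquad b_{i+1}\le2(a_i+b_i)-1.\tag{6}$$

For $\eta=0$, the pairs $((1-u_i)^2,u_i^2)$ satisfy (6) with equality. The excess $m_i=\max\{a_i-(1-u_i)^2,\ b_i-u_i^2\}$ therefore obeys $m_4\le4\eta$ and $m_{i+1}\le4m_i+2\eta$. This gives $m_i\le\kappa$ for $4\le i\le k$.

Let $e_i=s_i-\sigma_i$. The bound on $m_i$, the second inequality in (6) and the lower bound on $\sigma_k$ yield

$$e_i\ge-2\kappa\ \ (4\le i\le k),\qquad e_{i+1}\ge2e_i-\kappa\ \ (4\le i<k),\qquad e_k\le\tfrac12+\eta.$$

Hence $-2\kappa\le e_{k-2}\le\frac18+\kappa$. Since $\sigma_{k-2}=\frac12(1+u_{k-1}^2)-e_{k-2}$, we obtain

$$u_{k-1}\le\tfrac14\ \Rightarrow\ \sigma_{k-2}<0.6,\qquad u_{k-1}\ge\tfrac34\ \Rightarrow\ \sigma_{k-2}>0.6.\tag{7}$$

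**Step 3: The optimal current estimate also oscillates.** Place the $k+1$ times at the end of the window and apply Step 2 to $z^*$. Let $\rho_i=\frac32-s_i\in[\frac12,1]$.

For $i\ge4$, the third measurement residual $t_i$ of $z^*$ is at least $\rho_i+e_i-\eta$. Therefore

$$t_i^2\ge\rho_i^2+2\rho_i(t_i-\rho_i)\ge\rho_i^2+(e_i+2\kappa)-6\kappa.$$

The true trajectory has undiscounted stage cost at most $\rho_i^2+\kappa+5/q$ at these times, and at most $1+5/q$ at all earlier times. From $V(z^*)\le V(x)$ we get

$$\sum_{i=4}^k\gamma^{k-i}(e_i+2\kappa)\le\frac{7\kappa+5/q+\gamma^{k-3}}{1-\gamma}+\gamma^kD_0^2\|P^{-1}\|.$$

The right side is below $1/32$ once $k$ exceeds a constant $k_0\ge6$. All summands are nonnegative, so $-2\kappa\le e_k\le1/32$.

The last optimal process residual is zero, because the terminal state occurs nowhere else in Problem 1. The second component of the optimal terminal state is thus $2(\sigma_k+9)=19+u_{k+1}^2-2e_k$. Any number $F$ within $1/8$ of it satisfies

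$$u_{k+1}\le\tfrac14\ \Rightarrow\ F<19.3,\qquad u_{k+1}\ge\tfrac34\ \Rightarrow\ F>19.3.\tag{8}$$

**Step 4: Counting pieces.** Choose

$$k=\max\big\{k_0+1,\ 5+\lceil\log_2(6(2N+1)^L)\rceil\big\}=O(L\ln(2N+1)).$$

If $k\ge M$, then (4) holds. Otherwise, place the $k+1$ times at the end of the window. Fix the initial state, the prior, all earlier noise, and $w'$.

The network input is quadratic in $u$. Each neuron adds at most two breakpoints to each existing interval, so the output is piecewise quadratic with at most $(2N+1)^L$ pieces. Comparing an affine functional of the output with the threshold in (7) or (8) gives a sign that changes at no more than $3(2N+1)^L$ points.

For $j\in\{k-1,k+1\}$, the interval $[0,1/16]$ consists of $2^{j-4}\ge6(2N+1)^L$ equal subintervals. The function $u_j$ maps each of them affinely onto $[0,1]$. The sign is constant in the interior of at least half of these subintervals, and then (7) or (8) fails on a quarter of each. The network therefore fails for at least one eighth of all $u$, for every $w'$.

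The noise density is at least some $p_0>0$ on $\mathcal W$. For each $u$, the change of variables (5) shows that the conditional failure probability is at least

$$(p_0\theta^6)^{k+1}\operatorname{vol}\{w':\text{the network fails at }(u,w')\}.$$

Averaging over $u$, and then over the past, gives

$$\epsilon\ge\tfrac18\big(p_0(2\theta)^6\big)^{k+1}\ge e^{-O(k^2)}.$$

This proves (4).

**Step 5: Dependence on the horizon.** In case (a), take $k=6$ and $J=\lfloor M/7\rfloor$ disjoint stretches of seven times. On each stretch, consider the two events that the noise has the form (5) with $u=0$ and with $u=1/32$. Each has probability at least a constant $p>0$. They give $u_5=1$ and $u_5=0$, so by (7) they force opposite values of the bit $\mathbf 1\{\sigma_4>0.6\}$.

The noise on different stretches is independent. A fixed string of $J$ bits therefore agrees with all forced values with probability at most $(1-p)^J$.

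The network's bits are determined by $J$ halfspaces in its last hidden layer, so it can produce at most $(J+1)^N$ strings. Hence $\frac12\le(J+1)^N(1-p)^J$, which gives $N\ge cM/\ln M$ for large $M$. ∎

### B. Proof of Theorem 2

Set

$$\ell=\ln(2M/\epsilon),\qquad k=\lceil24\ell/\ln\ell\rceil,\qquad b=\lceil\sqrt\ell\,\rceil,\qquad r=\lceil\ell^{2/5}\rceil.$$

By increasing $M_0$, we may assume that $M$ and $\ell$ exceed any given constant.

**Step 1: Noise margins.** Write $\mathcal W=\{w:f_j^{\mathrm T}w\le d_j\text{ for all }j\}$ with finitely many unit vectors $f_j$. The function

$$\operatorname{mar}(w)=\min_j(d_j-f_j^{\mathrm T}w)$$

is concave and 1-Lipschitz. Let $\delta_i=\min\{1,\operatorname{mar}(w_i)\}$. The noise density is bounded, so $\operatorname{Prob}\{\delta_i\le s\}=O(s)$ and $\mathbb E\,\delta_i^{-1/2}=O(1)$.

Let $\mathcal E$ be the event that $\sum_i\ln(1/\delta_i)\le3\ell$ on every interval of at most $k$ times. Markov's inequality and a union bound over the at most $M$ maximal such intervals give

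$$\operatorname{Prob}(\mathcal E^c)\le Me^{O(k)-3\ell/2}\le\epsilon/2.$$

We work on $\mathcal E$ from now on. Among any $k$ consecutive times, at most $12\ell/\ln\ell$ have $\delta_i<\ell^{-1/4}$. Hence at least $r$ of them have $\delta_i\ge\ell^{-1/4}$.

**Step 2: Subwindows and a polyhedral cost.** If $M\ge4k$, partition $\mathbb I_{[0,M-1]}$ into consecutive blocks $B_1,\dots,B_J$ with lengths in $[2k,4k)$. The *subwindows* are $I_j=B_j\cup B_{j+1}$. If $M<4k$, the whole window is the only subwindow. Every subwindow has fewer than $8k$ times.

Observability and compactness give a constant $D$ with two properties:

- A trajectory that is feasible on a subwindow stays within $D$ of $x$ there, including at its final state.
- Some linear function $\tilde x_\tau$ of $y_\tau,\dots,y_{\tau+n-1}$ satisfies $\|\tilde x_\tau-x_\tau\|\le D$.

Choose a maximum $\varphi\ge0$ of finitely many affine functions such that

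$$\|w\|_{S^{-1}}^2-(1-\gamma)\Delta/8\le\varphi(w)\le\|w\|_{S^{-1}}^2\qquad(w\in\mathcal W).$$

Put $\varphi_i=\gamma^{M-1-i}\varphi$ for $i\ge M-h$ and $\varphi_i=0$ otherwise, and let $U(z)=\sum_i\varphi_i(w_i(z))$. For sufficiently large constants $h$ and $M_0$, the omitted stages and the arrival cost contribute at most $\Delta/8$. Thus

$$V(z)\le U(z)+\Delta/4\quad\text{for every feasible }z.\tag{9}$$

Let $U^*\ge0$ be the minimum of $U$ over trajectories feasible on the last subwindow. Let $\bar U=1+\sum_i\max_{\mathcal W}\varphi_i$, which is a constant.

**Step 3: Sketches.** For a subwindow $I$ and an offset $o\in\mathbb I_{[0,b-1]}$, the *cuts* are the times $\tau\equiv o\pmod b$ with $\mathbb I_{[\tau-n,\tau+n+h]}\subset I$. There are $O(\sqrt\ell/\ln\ell)$ cuts, and they divide $I$ into segments of length $O(b)$.

A *sketch* consists of an offset and, at each cut, an integer $p_\tau\ge0$ and a vector $g_\tau$, subject to

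$$\sum_\tau p_\tau\le71\sqrt\ell,\qquad g_\tau\in\ell^{-1}2^{-p_\tau}\mathbb Z^n,\qquad\|g_\tau\|\le\ell\,2^{p_\tau}.\tag{10}$$

Each $p_\tau$ has $O(\sqrt\ell)$ possible values. Given these, the vectors have at most $\prod_\tau(3\ell^24^{p_\tau})^n$ possible values. There are therefore $e^{O(\sqrt\ell)}$ sketches.

On $\mathcal E$, the numbers

$$p_\tau=\big\lceil\log_2\big(1/(\delta_{\tau-1}\delta_\tau)\big)\big\rceil\tag{11}$$

sum to at most $8k+48\ell/\ln2\le71\ell$ over the cuts of all $b$ offsets. For some offset they satisfy the first condition in (10). We call such an offset *cheap*.

**Step 4: Local primal solutions.** A *guess* for a subwindow consists of:

- a sketch;
- if there are several subwindows, $r$ marked times in each half of each of its two blocks;
- for the last subwindow, a level $v\in\frac\Delta4\mathbb Z\cap[0,\bar U+\Delta]$.

There are $e^{O(\sqrt\ell)}$ guesses, since $r\ln k=O(\sqrt\ell)$. A guess defines the system

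$$\begin{aligned}&w_i(z)\in\mathcal W\ \ (i\in I),&&\operatorname{mar}(w_i(z))\ge\ell^{-1/3}\ \text{ at marks},\\&z_\tau=\tilde x_\tau+g_\tau\ \text{ at cuts},&&U(z)\le v\ \text{ for the last subwindow}.\end{aligned}\tag{12}$$

We claim that some guess is solvable, with $v\le U^*+\Delta/2$ for the last subwindow.

For that subwindow, mix a minimizer of $U$ with the true trajectory, giving the latter weight $\theta=\min\{1,\Delta/(4\bar U)\}$. For the others, take the true trajectory. The resulting $z^\circ$ has margins at least $\theta\delta_i$. On the last subwindow it also satisfies $U(z^\circ)\le U^*+\Delta/4$.

Use a cheap offset and (11), and round $z_\tau^\circ-\tilde x_\tau$ to the grid in (10). The rounded vectors have norm at most $2D+1\le\ell$. Rounding changes only the residuals at $\tau-1$ and $\tau$, each by $O(\delta_{\tau-1}\delta_\tau/\ell)$. It leaves $U$ unchanged and keeps all margins at least $\theta\delta_i/2$. By Step 1, each half-block has $r$ times with margin at least $\theta\ell^{-1/4}/2\ge\ell^{-1/3}$. Marking them proves the claim.

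Substituting the cut states splits (12) into independent systems, one per segment. The constraint on $U$ involves only the last segment. Each system has $O(b)$ inequalities, a constant matrix, and a right side affine in $y$. By Lemma 2:

- solvability of a guess is equivalent to $e^{O(\sqrt\ell)}$ affine inequalities in $y$;
- each segment has a list of $e^{O(\sqrt\ell)}$ affine maps of $y$, one of which solves it whenever it is solvable.

Fix orders on the guesses and on these lists, ordering the guesses for the last subwindow by increasing level. Define $z^j$ on $I_j$ by taking the first solvable guess and, in each segment, the first successful map.

**Step 5: The primal network.** If there is one subwindow, take its solution as $z$. Otherwise, use $z^1$ on $B_1$, and use $z^{J-1}$ on $B_J$ and at time $M$. On an intermediate block $B_j$, set

$$z_i=(1-\alpha_i)z_i^{j-1}+\alpha_iz_i^j .$$

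The weight starts at zero. It increases by $1/(2r)$ after each mark of $z^{j-1}$ in the first half of the block, and after each mark of $z^j$ in the second half. It thus equals one when the next block begins, so the definitions agree. We have

$$w_i(z)=(1-\alpha_i)w_i(z^{j-1})+\alpha_iw_i(z^j)+(\alpha_{i+1}-\alpha_i)\big(z_{i+1}^j-z_{i+1}^{j-1},\,0\big).$$

When the weight does not change, this lies in $\mathcal W$ by convexity. When it changes, the marked trajectory has weight at least $1/2$, so the margin is at least $\ell^{-1/3}/2-D/r\ge0$. Therefore $z$ is feasible. The last block has more than $h$ times, so (9) gives

$$V(z)\le U^*+3\Delta/4.\tag{13}$$

Each state $z_i$ is an affine function of $y$ specified by at most two guesses and one segment map for each. Call such a tuple valid if its guesses are solvable and its maps solve their segments. Our construction uses the lexicographically first valid tuple. In particular, the choices made for different $i$ are consistent.

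There are $e^{O(\sqrt\ell)}$ tuples, and validity of each is a conjunction of $e^{O(\sqrt\ell)}$ affine inequalities. Score each tuple by the sum of the positive parts of its violations. One hidden layer computes all scores and candidate states, and Lemma 1 selects $z_i$ with two more. Doing this for all $i$ in parallel uses $Me^{O(\sqrt\ell)}$ neurons.

**Step 6: The dual network.** Let $I=\mathbb I_{[i_0,M-1]}$ be the last subwindow. Call $(\nu_i)_{i\in I}$ *closed* if it satisfies (1) on $I$ with $\lambda_{i_0-1}=0$. Extending it by zero gives $\lambda_{-1}=0$, and hence

$$G(\mu)\ge H(\nu):=\sum_{i\in I}\Big(\mu_i^{\mathrm T}y_i+\min_{w\in\mathcal W}\{\varphi_i(w)-\nu_i^{\mathrm T}w\}\Big).$$

By linear programming duality, the maximum of $H$ over closed sequences is attained and equals $U^*$.

For a closed sequence, telescoping gives $\sum_i\mu_i^{\mathrm T}y_i=\sum_i\nu_i^{\mathrm T}w_i$. Therefore

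$$H(\nu)=\sum_{i\in I}\min_{w\in\mathcal W}\{\varphi_i(w)-\nu_i^{\mathrm T}(w-w_i)\}\le\bar U-\sum_{i\in I}\delta_i\|\nu_i\|.\tag{14}$$

The inequality follows by moving a distance $\delta_i$ from $w_i$ in the direction $\nu_i$. It shows that a maximizer satisfies $\|\lambda_\tau\|\le\bar U/\delta_\tau$. The equality shows that, on closed sequences, $H$ is Lipschitz with constant $\operatorname{diam}\mathcal W$ for the norm $\sum_i\|\nu_i\|$.

The pair $(A^{\mathrm T},C^{\mathrm T})$ is controllable. For any cut $\tau$ and vector $e$, we can therefore steer the backward recursion from zero to $\lambda_\tau=e$ in $n$ steps, and back to zero in $n$ more. This gives a closed sequence of norm $O(\|e\|)$ that vanishes at all other cuts.

Use a cheap offset and (11), and add such sequences to a maximizer so as to round each $\lambda_\tau$ to the grid in (10). The rounded vectors satisfy the norm bound there, because $\bar U+1\le\ell$. The loss in $H$ is $O(1/\ell)$ per cut, and at most $\Delta/4$ in total. Thus, for some sketch,

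$$\max\{H(\nu):\nu\text{ closed},\ \lambda_\tau=g_\tau\text{ at all cuts}\}\ge U^*-\Delta/4.\tag{15}$$

For any sketch, the maximization in (15) splits into independent linear programs between consecutive cuts. Each has $O(b)$ constraints, because each inner minimum in $H$ is a minimum of $O(1)$ affine functions of $\nu_i$. Their feasible sets do not depend on $y$ and are nonempty by the steering argument. Their objectives are bounded above by (14).

By Lemma 2, each program is solved by one of $e^{O(\sqrt\ell)}$ fixed points, whose objective values are affine in $y$. Apply Lemma 1 to select the best point and its value for every segment of every sketch. Add the values within each sketch, and apply Lemma 1 again to select the best sketch. This uses four hidden layers and $e^{O(\sqrt\ell)}$ neurons, and it gives $G(\mu)\ge U^*-\Delta/4$. Together with (13), this yields $V(z)-G(\mu)\le\Delta$.

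**Step 7: Completion.** For each outcome in $\mathcal E$, all selections are exact once $K$ is large enough. Some finite $K$ therefore makes them exact outside a subset of $\mathcal E$ of probability at most $\epsilon/2$. This proves (2) with $Me^{O(\sqrt\ell)}$ neurons.

Finally, if $M\le\sqrt\ell$, there is only one subwindow, and we run the same construction without cuts. There are then $O(1)$ guesses and one segment with $O(M)$ constraints, so $e^{O(M)}$ neurons suffice. ∎
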